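\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Doignon--Bell--Scarf theorem with an integrality tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Helly-type theorem for integer programming with an integrality tolerance. The question comes from the restoration oracle of Dimou's branch-and-filter method, which may stop at a point of small integrality violation instead of certifying integer infeasibility. We show that if a system of linear inequalities in $p$ variables has no solution in $\frac1d\Z^p$, where $d\ge2$, then some $\mathcal O(p^8d^{4p/(d-1)})$ of its inequalities have no solution in $\Z^p$, and that $(1+\frac1{ed})^p$ inequalities can be necessary. The Doignon--Bell--Scarf bound $2^p$ is thus replaced by one whose exponent has order $p/d$, up to a factor $\log d$. No bounds on the variables or coefficients are needed. Consequently, the worst-case size of an infeasibility certificate is exponential for every fixed tolerance, with a base that tends to one as the tolerance tends to $1/2$. We finally extend these bounds to mixed-integer nodes and to the number of separation queries.
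\end{abstract}

\section{Introduction}

We study certificates of infeasibility for the mixed-integer system
\begin{equation}\label{eq:system}
A_zz+A_yy\le b,\qquad (z,y)\in\Z^p\times\R^q .
\end{equation}
When $q=0$, the theorem of Doignon, Bell and Scarf \cite{Doignon,Bell,Scarf} states that an infeasible system has an infeasible subsystem of at most $2^p$ inequalities. For general $q$ the bound is $(q+1)2^p$ \cite{Hoffman,AW}. These Helly numbers control the depth of integer centerpoints and the number of oracle calls in integer convex optimization \cite{BO}, as well as the size of a basis in Clarkson's algorithm \cite{Clarkson}. The value $2^p$ is attained by the inequalities
\begin{equation}\label{eq:cross}
\sum_{i\in J}(1-z_i)+\sum_{i\notin J}z_i\ge\tfrac12,\qquad J\subseteq\{1,\dots,p\}.
\end{equation}

The branch-and-filter method of Dimou \cite{Dimou} has a restoration oracle that is not always required to certify infeasibility. It may instead return a fractional point of the relaxation whose integrality violation $h(z)=\dist_\infty(z,\Z^p)$ is at most a threshold $\alpha<1/2$, subject to conditions on the objective. The filter sets this threshold, and it can initially be close to $1/2$. The system \eqref{eq:cross} is no obstacle to such an oracle, since $(\alpha,\dots,\alpha)$ satisfies it once $p\ge1/(2\alpha)$. This suggests the following question. \emph{If a relaxation has no point of violation at most $\alpha$, how many of its inequalities are needed to certify that it has no integer point?}

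We approach the question through points with a fixed denominator. Let $H(p,d)$ be the least number such that every system without a solution in $\frac1d\Z^p$ has at most $H(p,d)$ inequalities without a solution in $\Z^p$. Our main result (Theorems \ref{th:main} and \ref{th:lower}) is that, for all $p\ge1$ and $d\ge2$,
\begin{equation}\label{eq:main}
\Big(1+\frac1{ed}\Big)^p\ \le\ H(p,d)\ \le\ C\,p^8\,d^{\,4p/(d-1)},
\end{equation}
where $C$ is an absolute constant. Apart from the polynomial factor, the two exponents differ by $\mathcal O(\log d)$. For odd $d$, every point of $\frac1d\Z^p$ has violation at most $\frac12-\frac1{2d}$. Hence, at tolerance $\alpha=\frac12-\eps$, a certificate needs only $p^{\mathcal O(1)}\exp(\mathcal O(\eps\log(1/\eps)\,p))$ inequalities. If violation is measured over all split disjunctions, this is optimal up to the logarithm. For the coordinate violation $h$, we prove the weaker lower bound $\exp(\Omega(\eps^{3/2}p))$.

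We know of no earlier bound below $2^p$ for a fixed $d$, or for a fixed tolerance and general integer variables. Two algorithmic results are closest. Dadush, Eisenbrand and Rothvoss \cite{DER} either find a point of a convex body in $\frac1d\Z^p$ or decide that the body has no integer point, in time $2^{\mathcal O(p)}$, provided that $d\ge5(p+1)$. Brakensiek and Guruswami \cite{BG} find a point of violation at most $\alpha$ in the relaxation of a feasible binary program, in randomized time $(2-2\alpha)^p$ up to polynomial factors. Exact integer programming is now solvable in time $2^{\mathcal O(p)}$ \cite{Luo}, but \eqref{eq:cross} shows that its certificates cannot be shortened. The quantitative and fractional versions of Doignon's theorem \cite{ABDL,BM} use the same lattice in the hypothesis and in the conclusion. Lastly, the base in our lower bound also arises in the work of Bitz, Griffith and He on zero-sum sequences \cite{BGH}, whose use of sparse random $0/1$ vectors we follow.

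Section \ref{sec:prelim} defines the relevant Helly numbers. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, respectively. Section \ref{sec:oracle} applies them to integrality tolerances and to the restoration oracle, and Section \ref{sec:discussion} lists what remains open.

\section{Relaxed Helly numbers}\label{sec:prelim}

\subsection{Notation}

All measures are finitely supported probability measures, and logarithms are natural. The \emph{depth} of $z\in\R^p$ with respect to a measure $\nu$ is the least value of $\nu(W)$ over closed halfspaces $W\ni z$. We use two measures of integrality violation,
\[
h(z):=\max_{1\le i\le p}\dist(z_i,\Z),\qquad
h^*(z):=\sup_{a\in\Z^p}\dist(a^\top z,\Z).
\]
The first is that of \cite{Dimou}. The second is its counterpart for branching on arbitrary split disjunctions, and does not depend on the choice of a lattice basis. For $\alpha\in(0,1/2)$, we set $T_\alpha:=\{z:h(z)\le\alpha\}$ and $T^*_\alpha:=\{z:h^*(z)\le\alpha\}$, so that $T^*_\alpha\subseteq T_\alpha$.

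\begin{lemma}\label{lem:odd}
The set $T^*_\alpha$ is the union of the lattices $\frac1d\Z^p$ over all odd $d\le1/(1-2\alpha)$.
\end{lemma}

\begin{proof}
The residues $a^\top z \bmod 1$, for $a\in\Z^p$, form a subgroup of $\R/\Z$. Its order divides $d$ if and only if $z\in\frac1d\Z^p$. If the subgroup is infinite or has even order, then $h^*(z)=\frac12$. If it has odd order $d$, then $h^*(z)=\frac12-\frac1{2d}$.
\end{proof}

\subsection{Convex sets and inequalities}

\begin{definition}
Let $\Z^p\subseteq T\subseteq\R^p$. We denote by $H(T)$ the least integer such that every finite family of convex sets with no common point in $T$ has at most $H(T)$ members with no common point in $\Z^p$. We write $H(p,d):=H(\frac1d\Z^p)$.
\end{definition}

Enlarging $T$ cannot increase $H(T)$. At the two extremes, $H(\Z^p)=2^p$, and $H(\R^p)\le p+1$ by Helly's theorem. The next lemma shows that this definition agrees with the one in the introduction.

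\begin{lemma}\label{lem:reduce}
The value of $H(T)$ does not change if the convex sets are required to be polytopes, or to be rational closed halfspaces.
\end{lemma}

\begin{proof}
Suppose that a finite family has no common point in $T$, while every subfamily of at most $B$ members has a common integer point, where $B\ge1$. Choose one such point for each of these subfamilies, and replace each set by the convex hull of the chosen points that it contains. The resulting lattice polytopes have the same two properties. So does the system formed by rational inequality descriptions of all these polytopes.
\end{proof}

\subsection{Two classical tools}

Besides Helly's theorem and the minimax theorem, we use the following results.
\begin{description}
\item[(T1)] \emph{Flatness} \cite{KL}. There is an absolute constant $c_0\ge1$ such that every nonempty compact convex set $K\subseteq\R^p\setminus\Z^p$ satisfies $\max_Ka^\top z-\min_Ka^\top z\le c_0p^2$ for some primitive $a\in\Z^p$.
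\item[(T2)] \emph{Nets} \cite{HW}, \cite[Theorem 10.2.4]{Mat}. Consider a set system of VC-dimension at most $v$ on a finite probability space, and let $v,\Delta\ge2$. Then some set of $\mathcal O(v\Delta\log\Delta)$ elements meets every member of probability at least $1/\Delta$.
\end{description}
Statement (T1) is usually given for convex bodies. The general case follows because a small neighborhood of $K$ still contains no integer point.

\section{Rational centerpoints and the upper bound}\label{sec:upper}

The main task is to show that every measure on $\Z^p$ has a deep point in $\frac1d\Z^p$. This is easy when $d$ is large compared with $p$. For small $d$, we repeatedly replace the measure by the law of an average of dependent samples. The new measures stay on $\frac1d\Z^p$, but they are supported on cosets of sparser and sparser sublattices, so that the easy case eventually applies.

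We begin with large denominators, for which a recursion on hyperplanes in the manner of Lenstra \cite{Lenstra} suffices.

\begin{lemma}\label{lem:large}
If $d>c_0p^2$, then $H(p,d)\le p^2+p+1$. In that case, every measure $\nu$ on $\Z^p$ has a point of $\frac1d\Z^p$ of depth at least $1/(p^2+p+1)$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on $p$. For $p=0$, a family without a common point has an empty member. Let $p\ge1$. By Lemma \ref{lem:reduce}, it suffices to consider a family of polytopes whose intersection $K$ misses $\frac1d\Z^p$. If $K=\varnothing$, Helly's theorem gives at most $p+1$ members with empty intersection.

Otherwise, (T1) applied to $dK$ gives a primitive vector $a$ along which $K$ has width less than one. Thus $t-1<a^\top z<t+1$ on $K$ for some $t\in\Z$. Apply Helly's theorem to the family together with the halfspace $\{a^\top z\ge t+1\}$. Since $K\ne\varnothing$, a subfamily with empty intersection must include this halfspace. Hence at most $p$ members of the family imply $a^\top z<t+1$. Likewise, at most $p$ members imply $a^\top z>t-1$.

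It remains to exclude the integer points of the hyperplane $\{a^\top z=t\}$. Choose an affine bijection from $\R^{p-1}$ to this hyperplane that maps $\Z^{p-1}$ onto its integer points. It maps $\frac1d\Z^{p-1}$ into $\frac1d\Z^p$. By induction, at most $p^2-p+1$ members have no common integer point in the hyperplane. Altogether we have used at most $p^2+p+1$ members.

For the second claim, let $B:=p^2+p+1$, and consider all sets $E\subseteq\supp\nu$ with $\nu(E)>1-1/B$. Any $B$ of them have a common point, which is integral. By the first claim, some $z\in\frac1d\Z^p$ lies in $\conv E$ for every such $E$. If a closed halfspace $W\ni z$ had $\nu(W)<1/B$, then $E=(\supp\nu)\setminus W$ would be one of these sets. This is impossible because $\conv E$ misses $W$.
\end{proof}

The next lemma is the key step. It fixes the residue of a sum of $k$ samples, and divides the cost of doing so among the summands. Conditioning on the most likely residue is the natural attempt, but it could bias each summand heavily for our particular $k$. We show that this can happen only for few lengths, and we write $k$ as a sum of two good lengths. The argument is related to the passage to a spread subfamily in proofs of the sunflower lemma \cite{ALWZ}.

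\begin{lemma}\label{lem:sum}
Let $\nu$ be a measure on $\Z^p$, and let $k,M\ge1$ be integers. There are jointly distributed random vectors $Y_1,\dots,Y_k$ in $\Z^p$ and a vector $s\in\Z^p$ such that $Y_1+\dots+Y_k\in s+M\Z^p$ with probability one, and
\begin{equation}\label{eq:marginal}
\Pr[Y_i=z]\le M^{2p/(k+1)}\,\nu(z)\qquad\text{for all $i$ and $z$}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent with law $\nu$, and define
\[
\pi_j:=\max_{s\in\Z^p}\Pr[X_1+\dots+X_j\equiv s \!\!\pmod M],\qquad j=0,\dots,k.
\]
Then $\pi_0=1$, and $\pi_k\ge M^{-p}$ because there are $M^p$ residues. Conditioning on $X_j$ shows that $\pi_j\le\pi_{j-1}$. Set $r_0:=1$ and $r_j:=\pi_{j-1}/\pi_j$ for $j\ge1$. We obtain
\begin{equation}\label{eq:ratios}
r_j\ge1\quad\text{for all }j,\qquad r_0r_1\cdots r_k=1/\pi_k\le M^p .
\end{equation}

For $j\ge1$, let $s_j$ attain $\pi_j$. A \emph{block of length $j$} is the tuple $(X_1,\dots,X_j)$ conditioned on its sum being congruent to $s_j$. A block of length zero is empty. By symmetry, each entry of a block of length $j\ge1$ equals $z$ with probability
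\[
\frac{\nu(z)\,\Pr[X_2+\dots+X_j\equiv s_j-z \!\!\pmod M]}{\pi_j}\le r_j\,\nu(z).
\]

The sets $\{j,k-j\}$ with $0\le j\le k/2$ partition $\{0,\dots,k\}$, and there are at least $(k+1)/2$ of them. By \eqref{eq:ratios}, one of them satisfies $\max\{r_j,r_{k-j}\}\le M^{2p/(k+1)}$. Let $(Y_1,\dots,Y_k)$ be the concatenation of independent blocks of lengths $j$ and $k-j$. Its sum has a fixed residue, and \eqref{eq:marginal} holds.
\end{proof}

Averaging these samples moves the measure to a sparser coset without introducing new denominators.

\begin{lemma}\label{lem:coarsen}
Let $d,k\ge2$ be integers, and let $\nu$ be a measure on $c+\frac kd\Z^p$, where $c\in\frac1d\Z^p$. There are $c'\in\frac1d\Z^p$ and a measure $\nu'$ on $c'+\frac{k^2}d\Z^p$ such that, for every closed halfspace $W$,
\[
\nu'(W)\le k\cdot k^{4p/(k+1)}\,\nu(W).
\]
\end{lemma}

\begin{proof}
Identify the coset with $\Z^p$ through $z\mapsto c+\frac kdz$, and apply Lemma \ref{lem:sum} with $M=k^2$. Each point $Z_i:=c+\frac kdY_i$ has law at most $k^{4p/(k+1)}\nu$. Let $\nu'$ be the law of the average
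\[
\frac1k\sum_{i=1}^kZ_i=c+\frac1d\sum_{i=1}^kY_i\ \in\ \Big(c+\frac sd\Big)+\frac{k^2}d\Z^p .
\]
The complement of $W$ is convex. Hence the average lies in $W$ only if some $Z_i$ does, and the union bound completes the proof.
\end{proof}

After one step we may average $k^2$ points instead of $k$, so the next step is much cheaper. The costs of all steps form a telescoping series.

\begin{theorem}\label{th:center}
Let $d\ge2$ and $\Delta(p,d):=3c_0^2\,p^6\,d^{\,4p/(d-1)}$. Every measure $\nu$ on $\Z^p$ has a point of $\frac1d\Z^p$ of depth at least $1/\Delta(p,d)$.
\end{theorem}

\begin{proof}
Set $k_i:=d^{2^i}$, and let $t\ge0$ be the first index with $k_t>c_0p^2$. The measure $\nu_0:=\nu$ is supported on $\Z^p=\frac{k_0}d\Z^p$. Apply Lemma \ref{lem:coarsen} with $k=k_0,\dots,k_{t-1}$ in turn. We obtain a measure $\nu_t$ on a coset $c+\frac{k_t}d\Z^p$, with $c\in\frac1d\Z^p$, such that
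\begin{equation}\label{eq:chain}
\nu_t(W)\le\Big(\prod_{i<t}k_i\Big)\Big(\prod_{i<t}k_i^{4p/(k_i+1)}\Big)\nu(W)
\end{equation}
for every closed halfspace $W$.

The first product equals $1$ if $t=0$, and equals $k_{t-1}^2/d$ otherwise. In both cases it is at most $c_0^2p^4$. For the second product, note that $k_{i+1}=k_i^2$ gives
\[
\frac{2^i}{k_i+1}=\frac{2^i}{k_i-1}-\frac{2^{i+1}}{k_{i+1}-1},
\qquad\text{so that}\qquad
\sum_{i<t}\frac{2^i}{k_i+1}\le\frac1{d-1}.
\]
The second product is therefore at most $d^{4p/(d-1)}$.

Finally, identify $c+\frac{k_t}d\Z^p$ with $\Z^p$, and apply Lemma \ref{lem:large} to $\nu_t$ with denominator $k_t$. This gives a point $z\in c+\frac1d\Z^p=\frac1d\Z^p$ such that $\nu_t(W)\ge1/(3p^2)$ for every closed halfspace $W\ni z$. By \eqref{eq:chain}, each such halfspace has $\nu(W)\ge1/\Delta(p,d)$.
\end{proof}

We can now prove the upper bound in \eqref{eq:main}. The step from depth to a small subsystem combines duality with nets, as in the method of Alon and Kleitman \cite{AK}.

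\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that $H(p,d)\le C\,p^8\,d^{\,4p/(d-1)}$ for all $p\ge1$ and $d\ge2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}, it suffices to consider halfspaces $a_j^\top z\le b_j$, $j=1,\dots,m$, with no common point in $\frac1d\Z^p$. Write $\Delta:=\Delta(p,d)$, and define
\[
V(z):=\{j:a_j^\top z>b_j\},\qquad\mathcal V:=\{V(z):z\in\Z^p\}.
\]
The family $\mathcal V$ is finite, so every probability distribution on it is induced by a measure $\nu$ on $\Z^p$. Given $\nu$, let $\bar z$ be the point of Theorem \ref{th:center}. It violates some inequality $j$, and so does every point of the closed halfspace $\{z:a_j^\top z\ge a_j^\top\bar z\}$. Hence $\nu\{z:j\in V(z)\}\ge1/\Delta$. By the minimax theorem, there is a probability distribution on $\{1,\dots,m\}$ under which every member of $\mathcal V$ has probability at least $1/\Delta$.

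The members of $\mathcal V$ are traces of open homogeneous halfspaces on the vectors $(a_j,b_j)\in\R^{p+1}$. Thus $\mathcal V$ has VC-dimension at most $p+1$. By (T2), some set of $\mathcal O(p\Delta\log\Delta)$ indices meets $V(z)$ for every $z\in\Z^p$. The corresponding inequalities have no integer solution. Since $\log\Delta=\mathcal O(p)$ uniformly in $d$, the bound follows.
\end{proof}

\begin{remark}
The base $d^{4/(d-1)}$ decreases with $d$, and is less than $2$ for $d\ge18$. For $d>p$, the theorem gives $H(p,d)=\mathcal O(p^{12})$. Conversely, Theorem \ref{th:lower} below shows that a polynomial bound requires $d=\Omega(p/\log p)$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

All our exponential lower bounds come from one product construction.

\begin{lemma}\label{lem:product}
Let $X$ be a random vector in $\{0,1\}^m$, where $m\le p$. Let $\Phi$ be a finite nonempty set of affine functions on $\R^m$ with $\E\,e^{\phi(X)}\le\rho$ for all $\phi\in\Phi$. Put $s:=\lfloor p/m\rfloor$, and let $z^{(1)},\dots,z^{(s)}$ be disjoint groups of $m$ coordinates of $z\in\R^p$. There is a finite system of linear inequalities such that:
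\begin{enumerate}
\item no solution satisfies $\max_{\phi\in\Phi}\phi(z^{(i)})\ge0$ for all $i=1,\dots,s$;
\item any fewer than $\rho^{-s}$ of the inequalities have a common solution in $\{0,1\}^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the inequalities
\[
\phi_1(z^{(1)})+\dots+\phi_s(z^{(s)})\le-\eta,\qquad(\phi_1,\dots,\phi_s)\in\Phi^s,
\]
where $\eta>0$ is so small that no left-hand side takes a value in $(-\eta,0)$ on $\{0,1\}^p$. The first property is immediate. For the second, let the groups be independent copies of $X$, and set the remaining coordinates to zero. A fixed inequality is violated only if its left-hand side is nonnegative. By Markov's inequality, this has probability at most $\prod_i\E\,e^{\phi_i(X)}\le\rho^s$. The claim follows from the union bound.
\end{proof}

For the lower bound in \eqref{eq:main}, we use only that the interval $(0,1/d)$ is forbidden. Let $G_d:=\R\setminus(0,1/d)$, and note that $G_d^p$ contains $\frac1{d'}\Z^p$ for every $d'\le d$.

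\begin{theorem}\label{th:lower}
Let $d\ge2$ and $\theta:=(d-1)^{d-1}/d^d$. There is a system with no solution in $G_d^p$ in which any fewer than $(1+\theta)^p$ inequalities have a common solution in $\{0,1\}^p$. In particular,
\[
H(p,d)\ge H(G_d^p)\ge(1+\theta)^p\ge\Big(1+\frac1{ed}\Big)^p .
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:product} with $m=1$ and $\Pr[X=1]=\theta/(1+\theta)$. Let $\lambda:=d\log\frac d{d-1}$, and for $L>0$ take
\[
\phi_0(z):=-Lz,\qquad\phi_1(z):=\lambda\,(z-1/d).
\]
At each point of $G_d$, one of these functions is nonnegative. Since $\theta e^\lambda=1/(d-1)$ and $e^{-\lambda/d}=(d-1)/d$, we have
\[
\E\,e^{\phi_1(X)}=\frac{e^{-\lambda/d}(1+\theta e^\lambda)}{1+\theta}=\frac1{1+\theta},
\qquad
\E\,e^{\phi_0(X)}=\frac{1+\theta e^{-L}}{1+\theta}=:\rho .
\]
For large $L$, the number $\rho^{-p}$ exceeds every integer smaller than $(1+\theta)^p$. Finally, $\theta=\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$.
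\end{proof}

One might expect $H(p,d)$ to reach Helly's value $p+1$ as $d\to\infty$. Together with Lemma \ref{lem:large}, the next result shows that it levels off at order $p^2$ instead.

\begin{proposition}\label{prop:quadratic}
For all $p,d\ge1$, we have $H(p,d)\ge p(p+1)/2+1$.
\end{proposition}

\begin{proof}
We construct a system of this size which has no solution in $\frac1d\Z^p$, but has an integer solution once any inequality is deleted. For $p=1$, take $\frac1{3d}\le z\le\frac2{3d}$.

Let $\phi_i(w)\le0$, $i=1,\dots,m$, be such a system in $\R^{p-1}$, and let $v_i\in\Z^{p-1}$ satisfy all its inequalities except the $i$th. Let $u_1,\dots,u_{p-1}$ be the unit vectors of $\R^{p-1}$, and let $u_p:=-(u_1+\dots+u_{p-1})$. In the variables $(w,t)\in\R^{p-1}\times\R$, consider the $m+p$ inequalities
\[
\phi_i(w)\le Lt\quad(i=1,\dots,m),\qquad
t\le\frac1{2d}+\delta\,u_j^\top w\quad(j=1,\dots,p),
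\]
where $\delta,L>0$. Averaging the second group gives $t\le\frac1{2d}$. A solution in $\frac1d\Z^p$ would thus have $t\le0$, and hence $\phi_i(w)\le0$ for all $i$, which is impossible.

Choose $\delta$ so small that every $(v_i,0)$ satisfies the second group. Then $(v_i,0)$ violates only the $i$th inequality of the first group. Since any $p-1$ of the vectors $u_l$ are linearly independent, there are $w_j\in\Z^{p-1}$ with $\delta u_l^\top w_j\ge1$ for all $l\ne j$. Choose $L\ge\max_{i,j}\phi_i(w_j)$. Then $(w_j,1)$ violates only the $j$th inequality of the second group.
\end{proof}

\section{Certificates for the restoration oracle}\label{sec:oracle}

\subsection{Dependence on the tolerance}

We return to the question of the introduction. The base of the exponential tends to $2$ as the tolerance tends to $0$, and to $1$ as the tolerance tends to $1/2$.

\begin{theorem}\label{th:tolerance}
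Let $\alpha\in(0,1/2)$ and $\eps:=1/2-\alpha$. Then
\begin{equation}\label{eq:entropy}
\big(2\alpha^\alpha(1-\alpha)^{1-\alpha}\big)^p\le H(T_\alpha)\le H(T^*_\alpha)\le2^p .
\end{equation}
If $\alpha<1/3$, then $H(T^*_\alpha)=2^p$. If $\alpha\ge1/3$, then
\begin{gather}
(1+2\eps/e)^p\le H(T^*_\alpha)\le C\,p^8\exp\big(20\,\eps\log(1/\eps)\,p\big),\label{eq:split}\\
H(T_\alpha)\ge\tfrac12\exp\big(\eps^{3/2}p/6\big).\label{eq:threehalves}
\end{gather}
\end{theorem}

\begin{proof}
The last two inequalities of \eqref{eq:entropy} follow from $\Z^p\subseteq T^*_\alpha\subseteq T_\alpha$. For the first, apply Lemma \ref{lem:product} with $m=1$, with $X$ uniform on $\{0,1\}$, and with the functions $\lambda(\alpha-z)$ and $\lambda(z-1+\alpha)$, where $e^\lambda=(1-\alpha)/\alpha$. One of them is nonnegative whenever $\dist(z,\Z)\le\alpha$. Both have exponential moment $\frac12\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$.

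Let $d$ be the largest odd integer with $d\le1/(2\eps)$. If $\alpha<1/3$, then $d=1$, and $T^*_\alpha=\Z^p$ by Lemma \ref{lem:odd}. From now on let $\alpha\ge1/3$, so that $d\ge3$. Lemma \ref{lem:odd} gives $\frac1d\Z^p\subseteq T^*_\alpha\subseteq G_d^p$. Moreover, $d-1\ge\frac25(d+2)>1/(5\eps)$. Theorems \ref{th:main} and \ref{th:lower} now yield \eqref{eq:split}.

The exponent on the left of \eqref{eq:entropy} has order $\eps^2p$ only. To obtain \eqref{eq:threehalves}, we replace independent variables by monotone chains. Let $r:=\lceil\eps^{-1/2}\rceil$ and $\tau:=r\eps$, so that $\sqrt\eps\le\tau<1$. With $U$ uniform on $[0,1]$, let $X_i$ be the indicator of the event $U\le\frac{1-\tau}2+i\eps$, for $i=0,\dots,r$. Let $\Phi$ consist of
\[
2\tau\big(z_0-\tfrac12\big),\qquad 2\tau\big(\tfrac12-z_r\big),\qquad(\log2)(z_i-z_{i-1}-2\eps)\quad(i=1,\dots,r).
\]
Suppose that $h(z_0,\dots,z_r)\le\alpha$ and that the first two functions are negative. Then $z_0<\frac12<z_r$, and no coordinate lies in $(\frac12-\eps,\frac12+\eps)$. Hence $z_i-z_{i-1}\ge2\eps$ for some $i$. This shows that some member of $\Phi$ is nonnegative at every point of violation at most $\alpha$.

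Evaluated at $X$, each of the first two functions has mean $-\tau^2$ and ranges over an interval of length $2\tau$. By Hoeffding's lemma, its exponential moment is at most $e^{-\tau^2/2}\le e^{-\eps/2}$. Each difference $X_i-X_{i-1}$ is a Bernoulli variable with mean $\eps$, so the other functions have exponential moment $(1+\eps)4^{-\eps}\le e^{-\eps/3}$. Lemma \ref{lem:product} gives
\[
H(T_\alpha)\ge\exp\Big(\frac\eps3\Big\lfloor\frac p{r+1}\Big\rfloor\Big),
\]
which also holds trivially when $p\le r$. Since $r+1\le2\eps^{-1/2}$, this implies \eqref{eq:threehalves}.
\end{proof}

\subsection{Mixed-integer nodes}

We recall the data of a restoration call in \cite{Dimou}. These are a node polyhedron $P(N)\subseteq\R^p\times\R^q$, a linear objective $f$, an incumbent value $U_k\le+\infty$, a global lower bound $\ell_k$, and a nondecreasing funnel function $\omega$. The filter supplies the threshold $\alpha_k=\beta\min_ih_i$, where the $h_i$ are its recorded violations and $\beta\in(0,1)$. A fractional point $x=(z,y)\in P(N)$ is a valid return, called outcome (OR3), whenever
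\begin{equation}\label{eq:admissible}
h(z)\le\alpha_k,\qquad f(x)\le U_k,\qquad f(x)-\ell_k\le\omega(h(z)).
\end{equation}
The first condition asks for a small violation, whereas the third favors a large one. Points with denominator $d$ suit both.

\begin{proposition}\label{prop:node}
Let $d\ge3$ be odd with $\frac12-\frac1{2d}\le\alpha_k$, and set $u:=\min\{U_k,\ell_k+\omega(1/d)\}$. At least one of the following holds:
\begin{enumerate}
\item $P(N)$ contains a fractional point satisfying \eqref{eq:admissible};
\item $P(N)$ contains a mixed-integer point with $f(x)<u$;
\item at most $(q+1)H(p,d)$ of the inequalities defining $P(N)$ imply $f(x)\ge u$ for all $x\in\Z^p\times\R^q$ that satisfy them.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the inequalities of $P(N)$ together with $f(x)<u$. Suppose that they have a solution with $z\in\frac1d\Z^p$. If $z$ is integral, the second case holds. Otherwise $\frac1d\le h(z)\le\frac12-\frac1{2d}$, and monotonicity of $\omega$ gives \eqref{eq:admissible}.

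If there is no such solution, we use the projection argument of \cite{AW}. For each set $I$ of at most $q+1$ of the inequalities, let $C_I\subseteq\R^p$ be the projection of its solution set. By Helly's theorem in the fiber $\{z\}\times\R^q$, a point $z$ that lies in every $C_I$ extends to a solution of the whole system. Hence the convex sets $C_I$ have no common point in $\frac1d\Z^p$, and at most $H(p,d)$ of them have no common integer point. The union of their index sets gives the third case.
\end{proof}

The second case improves the incumbent to within $\omega(1/d)$ of the global lower bound. The third closes the node if $u=U_k$, and otherwise certifies the node bound $\ell_k+\omega(1/d)$. The proposition does not need the assumption of bounded integer variables under which the oracle is realized in \cite{Dimou}.

\subsection{Separation queries}

Now let a convex set $K\subseteq[-R,R]^p$, where $R\ge1$ is an integer, be accessible only through a separation oracle. Given a point, the oracle either confirms that it lies in $K$, or returns a linear inequality that is valid for $K$ and violated by the point. The task is to find a point of $K\cap\frac1d\Z^p$ or to report correctly that $K\cap\Z^p=\varnothing$. For $d=1$, the system \eqref{eq:cross} forces $2^p$ queries. For $d\ge2$, we insert Theorem \ref{th:center} into the centerpoint method of Basu and Oertel \cite{BO}.

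\begin{algorithm}[ht]
\caption{Rational centerpoint cuts}\label{alg:cuts}
\begin{algorithmic}
\State Set $\Omega:=[-R,R]^p\cap\Z^p$.
\While{$\Omega\ne\varnothing$}
\State Query a point $z\in\frac1d\Z^p$ of maximum depth for the uniform measure on $\Omega$.
\If{$z\in K$} \Return $z$.
\EndIf
\State Delete from $\Omega$ all points that violate the returned inequality.
\EndWhile
\State Report that $K\cap\Z^p=\varnothing$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:queries}
Let $d\ge2$. Algorithm \ref{alg:cuts} solves the task with at most $\lceil\Delta(p,d)\,p\log(2R+1)\rceil$ queries. Every deterministic algorithm needs at least $(1+\frac1{ed})^p$ queries in the worst case.
\end{theorem}

\begin{proof}
The inclusion $K\cap\Z^p\subseteq\Omega$ holds throughout. By Theorem \ref{th:center}, each unsuccessful query deletes at least a fraction $1/\Delta(p,d)$ of $\Omega$. Initially $|\Omega|=(2R+1)^p$, which gives the upper bound.

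For the lower bound, let $K$ be defined by the box and the system of Theorem \ref{th:lower}, and let the oracle return only these defining inequalities. Since $K$ misses $\frac1d\Z^p$, the algorithm must report that there is no integer point. The polytope defined by the box and the returned inequalities is consistent with all the answers. If fewer than $(1+\frac1{ed})^p$ queries were made, this polytope contains a point of $\{0,1\}^p$, so the algorithm errs on it.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that stopping at a fractional point can shorten infeasibility certificates by an exponential factor, even for unbounded integer variables. The saving is greatest while the filter is loose. As the threshold $\alpha_k$ tends to zero, \eqref{eq:entropy} shows that the worst-case base returns to $2$. Our bounds count inequalities and queries. They do not bound running time, since we give no efficient way to compute the points of Theorem \ref{th:center}.

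Three gaps remain. First, the exponents in \eqref{eq:main} differ by a factor of order $\log d$. This factor enters at the first use of Lemma \ref{lem:coarsen}, where a sum of $d$ samples is fixed modulo $d^2$. Second, our upper bound improves the base $2$ only for $d\ge18$, or for tolerances $\alpha\ge9/19$. We do not know whether $H(p,2)$, which is at least $(5/4)^p$, is exponentially smaller than $2^p$. Finally, for the coordinate violation $h$, the exponential rate lies between the orders $\eps^{3/2}$ and $\eps\log(1/\eps)$. Determining it would show whether a tolerance on the coordinates saves substantially more than a tolerance on all split disjunctions.

\end{document}
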